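# A NON-DUAL PIVOTING METHOD FOR THE ASSIGNMENT PROBLEM WITH A SUBQUADRATIC EXPECTED NUMBER OF ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *A randomized parametric simplex method, followed by signature pivots, solves every $n\times n$ assignment problem with real costs in $O(n^{9/5}\log^5 n)$ expected iterations. The non-dual signature method of Paparrizos needs $(n-1)(n-2)/2$ iterations in the worst case. For integer costs of absolute value at most $M$, another setting of one parameter gives $O(n^{7/5}\log n\,(\log n+\sqrt{\log M}))$ expected iterations.*

*An iteration is one ratio test on the reduced costs of a spanning tree, followed by at most one exchange of edges. The expectation refers only to the random choices of the algorithm. Exact real arithmetic and sampling are assumed. The advance is in the number of iterations; the $O(n^3)$ time bound of the classical methods is not improved.*

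Keywords: Assignment problem, Parametric simplex method, Signatures, Random spanning trees, Pivoting.

## 1. INTRODUCTION

Algorithms for the assignment problem are compared by their running time and, when they are of simplex type, by their number of pivots. The first measure has improved greatly. Kuhn's [14] method can be implemented in $O(n^3)$ time, and for polynomially bounded integer costs $n^{2+o(1)}$ time is now attained by flow algorithms that are not of simplex type [7, 11].

The second measure has stayed quadratic. Hung [12] gave a polynomial primal simplex method, and Akgül [2] one with at most $n(n+3)/2-4$ pivots. Balinski's [4, 5] dual signature methods take at most $(n-1)(n-2)/2$ pivots (*see* also [1, 10]). Paparrizos [17] allowed the intermediate trees to be neither primal nor dual feasible, hoping for shortcuts through the infeasible region. He proved the same bound $(n-1)(n-2)/2$, with $O(n^4)$ time, and showed that his method attains it. The related methods of Akgül and Ekin [3] and Paparrizos [18] also have quadratic pivot bounds. We know of no published pivoting rule with a subquadratic bound on all inputs, even in expectation or for polynomially bounded integer costs.

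We give such a rule. It takes $O(n^{9/5}\log^5 n)$ expected iterations for arbitrary real costs (Theorem 15) and $O(n^{7/5}\log^2 n)$ for polynomially bounded integer costs (Theorem 16). Any two trees are at most $2n-1$ exchanges apart, so a bound of this kind would be empty if the problem could be solved beforehand. As in [17], our algorithm uses the costs only in the test that selects the entering edge from the reduced costs of the current tree.

The algorithm follows the optimal basis of a randomly perturbed transportation problem while the weight of the true costs grows from zero to infinity. It arrives at a dual feasible tree with nearly the desired signature. The perturbation is designed so that, given the flows and the dual variables, the current basis is a weighted uniform spanning tree of a certain network. An inequality for the cycles of such trees then bounds the number of pivots.

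Several ingredients are borrowed. The parametric (shadow vertex) rule is due to Gass and Saaty [9] and its probabilistic analysis to Borgwardt [6]. Kelner and Spielman [13] used exponentially perturbed right-hand sides, and Dadush and Hähnle [8] exponentially distributed auxiliary objectives. The last stage is Balinski's [4] method. Our inequality for trees adapts the third moment argument by which Lawler [15] bounded the length of loop-erased random walk on lattices.

Section 2 collects preliminaries and section 3 describes the algorithm. Section 4 proves its correctness and determines the distribution of its trees. The inequality for random trees is in section 5, and the iterations are counted in section 6.

## 2. PRELIMINARIES

Take the complete bipartite graph with $n\ge2$ row nodes and $n$ column nodes. Row node 1 is the *root*. For an edge $e=(i,j)$ let $\chi_e$ be the vector with ones at row node $i$ and column node $j$ and zeros elsewhere. Let $A$ be the matrix with columns $\chi_e$. The problem is

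$$(\mathrm{AP}):\quad \min\ c\cdot x,\quad \text{s.t. } Ax=\mathbf 1,\quad x\ge0 .$$

Its bases are the spanning trees. A tree $T$ determines dual variables with $u_i+v_j=c_{ij}$ on $T$ and reduced costs $w_{ij}(T)=c_{ij}-u_i-v_j$. It is *dual feasible* if $w(T)\ge0$. Its *level* is the number of its column nodes of degree one.

For an oriented cycle $C$, let $c(C)$ be the alternating sum of its costs. If $C_e(T)$ is the cycle in $T\cup e$, then $|w_e(T)|=|c(C_e(T))|$.

The next two lemmas are known, and we include their short proofs. The first is from Balinski [4].

**LEMMA 1:** *From a dual feasible tree of level $\sigma$, an optimal assignment is reached in at most $(\sigma-1)(n-1)$ pivots.*

*Proof:* The column degrees sum to $2n-1$. If $\sigma=1$, all columns but one have degree two. Hanging the tree from the exceptional column and assigning each column to its only child gives an assignment of zero reduced cost, which is optimal.

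If $\sigma\ge2$, fix a column $l$ of degree one and a column $j$ of degree at least three. Delete the first edge of the path from $j$ to $l$, and let $T'$ be the component containing $j$. Adjoin an edge $(i,h)$ of minimum reduced cost among those with row $i\in T'$ and column $h\notin T'$. This preserves dual feasibility. If $h$ had degree one, the level drops. Otherwise $h$ now has degree at least three, and we repeat with $h$ in place of $j$. The next $T'$ contains the old one and $h$, but not $l$. So the level drops within $n-1$ pivots. △

A *scale* of a subgraph is an interval $[2^i,2^{i+1})$, with $i$ an integer, that contains $|c(C)|$ for some cycle $C$ of the subgraph. The following is a case of a lemma of Goemans, reported in [19].

**LEMMA 2:** *A subgraph with $m$ edges has $O(m\log n)$ scales.*

*Proof:* Pick one cycle from every second scale, oriented so that $c(C)>0$, and let $p$ be the number of cycles picked. Their costs differ successively by factors exceeding two, so all subset sums are distinct. The corresponding $2^p$ sums of signed incidence vectors are therefore distinct integer points of $[-p,p]^m$. Thus $2^p\le(2p+1)^m$, which gives $p=O(m\log n)$. △

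## 3. THE NON-DUAL PARAMETRIC METHOD

The algorithm has a parameter $k$, which will be $n^{1/5}$ or $n^{3/5}$. Set $\gamma=20\ln n$ and $D=20\gamma^2$. In asymptotic estimates we take $n$ so large that $D\le k\le n$.

For each node $v$ other than the root, draw an independent exponential variable $\xi_v$ of mean one. Set

$$b_v=k+\xi_v\quad(v\text{ a row}),\qquad b_v=k+D+\xi_v\quad(v\text{ a column}).$$

Give the root the supply that balances rows and columns. If it is not positive, repeat the draw; by Markov's inequality this has probability at most $1/D<1/2$. The density $\rho$ of the resulting vector $b$ satisfies

$$\rho(b+\beta\chi_e)\ge \exp(-2\beta)\,\rho(b)\qquad\text{for all } e \text{ and }\beta\ge0. \tag{1}$$

Almost surely no proper nonempty node set has supply equal to demand. Whenever we fix $b$, we assume this.

For each edge, draw independently an exponential variable $U_e$ of mean one and a variable $g_e$ with density $f(z)=\frac12\exp(-|z|)$ and distribution function $F$. Put

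$$\varphi_e(x_e)=g_ex_e+(x_e-U_e)^+,\qquad \Phi(x)=\sum_e\varphi_e(x_e).$$

For a cost vector $q$ consider

$$P(q):\quad \min\ q\cdot x+\Phi(x),\quad\text{s.t. } Ax=b,\quad x\ge0 .$$

This is a transportation problem in which edge $e$ stands for two parallel arcs: one of capacity $U_e$, and an uncapacitated one costing one unit more.

For dual variables $y$, with $y_{\rm root}=0$, write $z_e=y\cdot\chi_e-q_e$. A feasible $x$ and a vector $y$ are optimal exactly when every edge satisfies the two conditions in one line of the following table. The last column is used in section 4.

| label | flow | dual condition | weight $p_e$ |
|---|---|---|---|
| empty | $x_e=0$ | $z_e\le g_e$ | $1-F(z_e)$ |
| light | $0<x_e<U_e$ | $z_e=g_e$ | $f(z_e)\exp(-x_e)$ |
| full | $x_e=U_e$ | $g_e\le z_e\le g_e+1$ | $(F(z_e)-F(z_e-1))\exp(-x_e)$ |
| heavy | $x_e>U_e$ | $z_e=g_e+1$ | $f(z_e-1)(1-\exp(-x_e))$ |

**DEFINITION 1:** A *labelled tree* is a labelling of all edges in which the light and heavy edges form a spanning tree $T$.

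The equalities in the table determine $x$ and $y$ from a labelled tree. For the problem $P(tc)$ and an edge $e\notin T$ we have

$$g_e-z_e=t\,w_e(T)+\bar g_e, \tag{2}$$

where $\bar g_e$ depends only on $g$ and the labels. Optimality requires (2) to be nonnegative on empty edges and to lie in $[-1,0]$ on full edges.

A *parametric iteration* moves $t$ until one of these conditions is about to fail. This is a ratio test, and the edge $e$ that it selects is adjoined to $T$. The flow on $e$ is decreased if $e$ is full and (2) has reached zero, and is increased otherwise. The change is carried around $C_e(T)$ until the flow on some edge $e'$ reaches $0$ or $U_{e'}$. That edge becomes empty or full and is deleted. It may happen that $e'=e$, and we count this as an iteration too.

The algorithm has three stages.

*Stage 1.* Let $c^0_{ij}=-ij$. Start from the northwest corner tree for $b$, with all other edges empty. Since $c^0_{i,j+1}+c^0_{i+1,j}-c^0_{ij}-c^0_{i+1,j+1}=1$, all non-tree edges have positive reduced cost under $c^0$. The labelled tree is therefore optimal for $P(tc^0)$ when $t$ is large. Decrease $t$ to zero by parametric iterations.

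*Stage 2.* The current labelled tree is optimal for $P(0)$. Apply parametric iterations to $P(tc)$, increasing $t$ from zero until the ratio test finds no edge.

*Stage 3.* Discard the perturbation and apply the pivots of Lemma 1 to the current tree.

All the trees are bases of (AP). Those of the first two stages need not be primal or dual feasible for it.

## 4. JUSTIFICATION OF THE ALGORITHM

Fix $b$ and a family of costs $q+td$, $t\ge0$. Almost surely no labelled tree gives a tree edge the flow $0$ or $U_e$, since this flow is a nonzero imbalance of $b$ plus a signed sum of other capacities. Also, each non-tree edge has its own variable $g_e$ in its dual condition. Hence, almost surely, no such condition is tight at a prescribed $t$, and no two are tight at the same $t$.

The parametric simplex method is thus nondegenerate. The optimal labelled tree is unique except at finitely many breakpoints. At each breakpoint the optimal flows form a segment, which is traversed in one iteration.

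**THEOREM 3:** *With probability one the algorithm terminates and returns an optimal assignment.*

*Proof:* Stages 1 and 2 are finite. The last labelled tree of stage 2 is optimal for all large $t$. By (2), its empty edges have $w_e(T)\ge0$ and its full edges have $w_e(T)=0$. So $T$ is dual feasible and Lemma 1 applies. △

We next compute the distribution of the optimum. For a labelling $B$, let $H$ be the set of its nonempty edges, and assume that $H$ is connected and spanning. Consider the flows with $Ax=b$ that are positive exactly on $H$. On this set let $dx$ be Lebesgue measure in the coordinates $x_e$, $e\in H\setminus T$, where $T\subseteq H$ is a spanning tree. By total unimodularity, $dx$ does not depend on $T$. Write $p(B,x,y)=\prod_ep_e$.

**LEMMA 4:** *For fixed $b$ and $q$, the optimal labelled tree $B$ of $P(q)$ and its solution $(x,y)$ have joint density $p(B,x,y)$.*

*Proof:* Fix $B$. The variables $g_e$, $e\in T$, correspond to $y$ by a unimodular affine map. The capacities of the full edges are the coordinates of $x$. The remaining variables are independent and need only satisfy the inequalities in the table. Multiplying densities and probabilities gives the last column. △

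Since $\ln f$ is 1-Lipschitz,

$$\frac12\le\frac{f(z)}{F(z)-F(z-1)}\le2,\qquad \frac12\le\frac{f(z-1)}{F(z)-F(z-1)}\le2. \tag{3}$$

**DEFINITION 2:** The *state* of the optimum is $(H,K,x,y)$, where $K$ is the forest of heavy edges. Its *network* is obtained from $H$ by contracting $K$, keeping loops and parallel edges. Each remaining edge receives the conductance
$$\kappa_e=\frac{f(z_e)}{F(z_e)-F(z_e-1)}\in[\tfrac12,2].$$
We write $N$ for the number of vertices of the network and $W$ for its total conductance.

**LEMMA 5:** *Given the state, the light edges form a random spanning tree of the network, with probability proportional to the product of its conductances.*

*Proof:* The labelled trees compatible with $(H,K)$ correspond to the spanning trees of the network, and they share the same measure $dx\,dy$. Relabelling $e$ from full to light multiplies $p$ by $\kappa_e$. △

The extra demand $D$ at the columns makes both the network and the final level small. Set $\Gamma_0=2n(1+\gamma)$. Call a state *good* if
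$$|H|\le14n,\qquad N\le2+16nD/k,\qquad |q(C)|\le\Gamma_0\ \text{ for all cycles }C\subseteq H.$$
In a good state $W\le28n$.

**LEMMA 6:** *For every fixed $q$, the state of $P(q)$ is good with probability $1-O(n^{-18})$.*

*Proof:* Fix a set $E'$ of edges. Let $n_f$ and $n_h$ be the numbers of its full and heavy edges. Consider the modified problem in which $(x_e-U_e)^+$ has coefficient two on $E'$. Lemma 4 holds for it, with $z_e-2$ in place of $z_e-1$ on $E'$.

This modification multiplies the weight of a full edge of $E'$ by at least $1+\exp(-1)>\exp(1/4)$. It multiplies the weight of a heavy edge of $E'$ by at least $\exp(-1)$, and leaves the other weights unchanged. The modified density has total mass one, so $\mathbb E\exp(n_f/4-n_h)\le1$. Hence
$$\Pr(n_f\ge4n_h+4u)\le\exp(-u).$$

Apply this to all edges with $u=n$, and to the edges incident with a node set $X$ with $u=\gamma|X|$. By a union bound, the following hold with probability $1-O(n^{-18})$:

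(a) all $\xi_v$, $U_e$ and $|g_e|$ are at most $\gamma$;

(b) there are at most $12n$ full edges;

(c) for every nonempty $X$, the edges incident with $X$ satisfy $n_f\le4n_h+4\gamma|X|$.

Assume (a)–(c). Then $|H|\le14n$. On a cycle of $H$ we have $|q(C)|=|z(C)|$ and $|z_e|\le1+|g_e|$, so $|q(C)|\le\Gamma_0$.

Let $X$ be a component of $K$, possibly a single node, that avoids the root and has $|X|\le k/(4D)$. If $X$ has equally many rows and columns, its supply and demand differ by at least $(D/2-\gamma)|X|$. Otherwise they differ by at least $k-(D+\gamma)|X|$, which is larger still.

This difference is carried by light and full edges, each with flow at most $\gamma$. Exactly $|X|-1$ heavy edges meet $X$, so by (c) at most $5\gamma|X|$ full edges meet it. The number of light edges leaving $X$ is therefore at least
$$(10\gamma-1)|X|-5\gamma|X|\ge3 .$$
At most $1+8nD/k$ components are not of this kind, and they include all leaves of the tree of light edges. A tree has no more vertices of degree at least three than leaves. The bound on $N$ follows. △

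**LEMMA 7:** *Stage 3 takes $O(n^2D/k)$ expected iterations.*

*Proof:* The last labelled tree of stage 2 is the optimum of $P(tc)$ for all large $t$. By Fatou's lemma, it satisfies (a)–(c) with probability $1-O(n^{-18})$.

In that case a column of degree one meets at most $5\gamma$ full edges. Its tree edge then carries at least $k+D-5\gamma^2>k+\gamma$, and so must come from the root. The root has supply at most $k+2nD$. Hence the level is at most $1+2nD/k$. In all cases the level is at most $n$. Now use Lemma 1. △

## 5. AN INEQUALITY FOR RANDOM SPANNING TREES

In this section the network is any connected multigraph with $N$ vertices and positive conductances of total $W$. For an edge set $X$, let $\kappa(X)$ be the product of its conductances. Let $\mathbf T$ be the random spanning tree with $\Pr(\mathbf T=T)=\kappa(T)/\tau$, where $\tau$ is the normalizing sum.

Loops and pairs of parallel edges count as cycles. For a cycle $C$, let $\mu(C)$ be the sum of $\kappa(X)/\tau$ over the connected spanning subgraphs $X$ whose only cycle is $C$. For every $e\in C$,

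$$\mu(C)=\kappa_e\Pr\big(e\notin\mathbf T,\ C_e(\mathbf T)=C\big). \tag{4}$$

In particular $\sum_C\mu(C)|C|\le W$.

Let $\alpha$ be a function on oriented edges that changes sign under reversal. Extend it additively to paths and cycles, and set

$$\Lambda=\sum_C\mu(C)|\alpha(C)|,\qquad \Theta=\sum_C\mu(C)\alpha(C)^2,$$

$$R=\sum_C\mu(C)\,|C|\,|\alpha(C)|=\mathbb E\sum_{e\notin\mathbf T}\kappa_e|\alpha(C_e(\mathbf T))|. \tag{5}$$

In section 6, $R$ will bound the rate of pivoting, while $\Lambda$ and $\Theta$ will be bounded by the progress made.

For $s>0$, let $m_s$ and $Y_s$ be the sums of $\mu(C)$ and of $\mu(C)|C|$, respectively, over the cycles with $|\alpha(C)|\ge s$.

**LEMMA 8:** $\;Y_s\le12\,(NWm_s\Theta/s^2)^{1/3}$.

*Proof:* We have $Y_s\le W$ and $Y_s\le Nm_s$, so $Y_s^3\le NW^2m_s$. We may therefore assume $2\Theta/s^2\le W$.

*Step 1: normalization.* Replace $\alpha(e)$ by $\mathbb E\,\alpha(C_e(\mathbf T))$, where the cycle is oriented along $e$ and the value is zero when $e\in\mathbf T$. For each tree this changes $\alpha$ by a potential difference, so cycle sums are unchanged. By (4), we now have $\kappa_e\alpha(e)=\sum_{C\ni e}\mu(C)\alpha(C)$, with each $C$ oriented along $e$. Hence $\kappa\alpha$ is a circulation and $\sum_e\kappa_e\alpha(e)^2=\Theta$.

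For a vertex $v$, summing over the incident non-loop edges, put
$$\kappa_v=\sum\kappa_e,\qquad \lambda_v=s^{-2}\sum\kappa_e\alpha(e)^2,\qquad d_v=\kappa_v+\lambda_v .$$
Then $Q:=\sum_v\lambda_v\le2\Theta/s^2$ and $\sum_vd_v\le3W$.

Consider the random walk that leaves $v$ by the non-loop edge $e$ with probability $\kappa_e/\kappa_v$. Because $\kappa\alpha$ is a circulation, the sum of $\alpha$ along this walk is a martingale.

*Step 2: splitting the cycles.* Fix a vertex $o$. A *lasso* is a cycle together with a path from $o$, possibly trivial, that meets the cycle only at its last vertex, the *apex*. For a subgraph $X$, let $L[X]$ be the determinant of the weighted Laplacian with the rows and columns of the vertices of $X$ removed.

Give a lasso $X$ the mass $\kappa(X)L[X]/\tau$. By the matrix-tree theorem, the masses of the lassos with cycle $C$ sum to $\mu(C)$. Likewise $\Pr(\eta\subseteq\mathbf T)=\kappa(\eta)L[\eta]/\tau$ for every path $\eta$.

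Choose an orientation of the cycle of a lasso and a cycle vertex $v$ other than the apex. This splits the lasso into a path $\eta$ from $o$ to $v$ and a path $\zeta$ from $v$ to the apex. Its mass equals
$$\Pr(\eta\subseteq\mathbf T)\cdot\kappa(\zeta)L[\eta\cup\zeta]/L[\eta].$$
For given $\eta$, let $\Omega(\eta)$ be the sum of the second factor over the paths $\zeta$ that complete $\eta$ to a lasso with $|\alpha(C)|\ge s$ and $|\alpha(\zeta)|\ge s/2$.

If $|\alpha(C)|\ge s$, then for each $v$ at least one of the two orientations qualifies. Writing $\eta_v$ for the path of $\mathbf T$ from $o$ to $v$, we obtain

$$Y_s-m_s\le\sum_{v\ne o}\mathbb E\,\Omega(\eta_v). \tag{6}$$

*Step 3: comparison with the walk.* Fix a path $\eta$ from $o$ to $v$. Run the walk from $v$ until it first returns to a vertex of $\eta$, and let $\Xi$ be the sum of $\alpha$ along it.

The walks with loop-erasure $\zeta$ are obtained by inserting, at each inner vertex of $\zeta$, a closed walk avoiding $\eta$ and the earlier vertices of $\zeta$. By Cramer's rule their total probability is
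$$\frac{\kappa(\zeta)L[\eta\cup\zeta]}{\kappa_vL[\eta]}$$
(*see* [16, chapter 9]). Reversing the inserted walks preserves the probability and changes the sign of $\Xi-\alpha(\zeta)$. So, given $\zeta$, we have $|\Xi|\ge|\alpha(\zeta)|$ with probability at least $1/2$. Therefore
$$\Omega(\eta)\le2\kappa_v\Pr(|\Xi|\ge s/2).$$

Now, before each step from a vertex $u$, kill the walk with probability $\lambda_u/d_u$. Define $\varepsilon(\eta)$ so that $\varepsilon(\eta)/d_v$ is the probability of being killed before the return to $\eta$.

Each such trial at $u$ contributes $s^2\lambda_u/d_u$ to the variance of the stopped martingale and $\lambda_u/d_u$ to the killing probability. The stopped martingale thus has second moment $s^2\varepsilon(\eta)/d_v$. It equals $\Xi$ unless the walk is killed, so Chebyshev's inequality gives $\Pr(|\Xi|\ge s/2)\le5\varepsilon(\eta)/d_v$. Hence

$$\Omega(\eta)\le10\,\varepsilon(\eta). \tag{7}$$

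*Step 4: capacity.* Let $\operatorname{cap}(\eta)$ be the minimum of
$$\sum_{e=uu'}\kappa_e(h(u)-h(u'))^2+\sum_u\lambda_uh(u)^2$$
over the functions $h$ equal to one on $\eta$. Taking $h\equiv1$ shows that $0\le\operatorname{cap}(\eta)\le Q$.

By the first order conditions, the minimizer $h(u)$ is the probability of reaching $\eta$ alive from $u$. Thus
$$\varepsilon(\eta)=\lambda_v+\sum_{e=vu}\kappa_e(1-h(u)).$$
Lowering $h(v)$ by $\varepsilon(\eta)/d_v$ lowers the quadratic form by $\varepsilon(\eta)^2/d_v$. It follows that
$$\operatorname{cap}(\eta)-\operatorname{cap}(\eta-v)\ge\varepsilon(\eta)^2/d_v .$$

As $v$ goes around the cycle of an oriented lasso, these differences telescope to at most $Q$. Sum over both orientations of all lassos with $|\alpha(C)|\ge s$, weighted by mass. This gives
$$\sum_{v\ne o}\mathbb E\big[\Omega(\eta_v)\,\varepsilon(\eta_v)^2\big]/d_v\le2m_sQ .$$
By (7), $\sum_{v\ne o}\mathbb E[\Omega(\eta_v)^3]/d_v\le200\,m_sQ$. Hölder's inequality now yields
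$$\sum_{v\ne o}\mathbb E\,\Omega(\eta_v)\le(200\,m_sQ)^{1/3}\Big(\sum_v\sqrt{d_v}\Big)^{2/3}\le\big(1200\,NWm_s\Theta/s^2\big)^{1/3}.$$

Finally $m_s\le W$ and $m_s\le\Theta/s^2$, so $m_s\le(NWm_s\Theta/s^2)^{1/3}$. The lemma follows from (6). △

**LEMMA 9:** (i) *If $|\alpha(C)|\le s_1$ for all cycles and $0<s_0<s_1$, then*
$$R\le Ws_0+12(NW\Lambda\Theta)^{1/3}\ln(s_1/s_0).$$

(ii) *In every case $R\le37N^{1/4}(W\Theta)^{1/2}$.*

*Proof:* Write $R=\int_0^\infty Y_s\,ds$. Use $Y_s\le W$ below $s_0$ and Lemma 8 above it. For (i), substitute $m_s\le\Lambda/s$. For (ii), which is trivial if $\Theta=0$, substitute $m_s\le\Theta/s^2$ and take $s_0=N^{1/4}(\Theta/W)^{1/2}$. △

## 6. THE NUMBER OF ITERATIONS

Let $I(c)$ be the expected number of breakpoints of $P(tc)$, $t>0$. Stages 1 and 2 take $I(c^0)$ and $I(c)$ expected iterations, respectively.

Write $x(t)$, $z(t)$ and $H(t)$ for the optimum of $P(tc)$. Each cycle of its network extends by heavy edges to a unique cycle of $H(t)$. We identify the two, but $|C|$ still counts only network edges. Other cycles have $\mu(C)=0$.

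Choose dual variables for which the reduced costs of $c$ vanish on $K$. Let $\alpha(e)$, with $e$ oriented from row to column, be $t$ times the reduced cost of $e$. Then $|\alpha(C)|=t|c(C)|$, and section 5 defines $R(t)$, $\Lambda(t)$ and $\Theta(t)$.

**LEMMA 10:** $\;I(c)\le16\int_0^\infty\mathbb ER(t)\,dt/t$.

*Proof:* Fix a labelled tree $B$ and an edge $e\notin T$ with $w_e(T)\ne0$. For $e$ to enter from $B$ at time $t$, one specified dual condition of $e$ must be tight; for a full edge the sign of $w_e(T)$ decides which. The variables $g$ on $T\cup e$ are then affine functions of $(y,t)$, with Jacobian $|w_e(T)|$. As in Lemma 4, the probability of this iteration is at most
$$|w_e(T)|\int\rho(b)\,p'(B,x,y)\,dx\,dy\,db\,dt. \tag{8}$$
Here $p'$ is $p$ with the factor of $e$ replaced. The new factor is $f(z_e)$ if $e$ is empty. It is $f(z_e)\exp(-x_e)$ or $f(z_e-1)\exp(-x_e)$ if $e$ is full.

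If $e$ is full, then $p'\le2p$ by (3).

If $e$ is empty, let $B'$ be $B$ with $e$ relabelled full. For $\beta>0$, put flow $\beta$ on $e$ and replace $b$ by $b+\beta\chi_e$. By (1) and (3), the value of $\rho\,p$ for $B'$ at the new point is at least $\frac12\exp(-3\beta)$ times the integrand of (8). Since $\beta$ is the additional coordinate of $dx$, the integral in (8) is at most six times the integral of $\rho\,p$ for $B'$.

Summing over $B$ and $e$ gives
$$I(c)\le8\int_0^\infty\mathbb E\sum_{e\text{ full}}|w_e(T)|\,dt .$$
Now use $\kappa_e\ge1/2$, Lemma 5 and (5). △

Over the feasible flows, $\Phi$ varies by at most
$$\Delta=2\big(1+\max_e|g_e|\big)\sum_{v\text{ column}}b_v,\qquad\text{and}\qquad\mathbb E\Delta=O(nk\log n).$$

**LEMMA 11:** *Both $\int_0^\infty\mathbb E\Theta(t)\,dt/t$ and $\int_0^\infty\mathbb E\Lambda(t)\,dt/t$ are at most $\mathbb E\Delta$.*

*Proof:* We condition on $b$ throughout. Consider the labellings whose light and heavy edges form a connected spanning graph with the single cycle $C$. Let $\nu_q(C)$ be the sum of $\int p\,dx\,dy$ over these labellings, for the cost vector $q$. Grouping them by $(H,K,x,y)$ as in Lemma 5, and omitting those in which the heavy edges contain a cycle, gives
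$$\mathbb E\,\mu(C)\le\nu_q(C)\qquad\text{for the optimum of }P(q). \tag{9}$$

Follow the optimum of $P(q+td)$, $t\ge0$. Let $\theta$ denote the amount of flow moved around the cycle $C$ at a breakpoint. For every function $\psi\ge0$,
$$\mathbb E\sum_{\text{breakpoints}}\psi(t)\,\theta\,|d(C)|=\int_0^\infty\psi(t)\sum_Cd(C)^2\,\nu_{q+td}(C)\,dt. \tag{10}$$
To see this, note that the interior of the optimal segment at a breakpoint has a labelling of the above kind. Conversely, such a labelling can be optimal only at a breakpoint. Fix one with $d(C)\ne0$. The $2n$ variables $g_e$ on its light and heavy edges correspond to $(y,t)$, with Jacobian $|d(C)|$. The capacities of the full edges are all but one of the coordinates of $x$. Integration over the remaining coordinate, the flow on an edge of $C$, produces the factor $\theta$. Integrating out the other variables as in Lemma 4 gives (10).

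Take first $q=0$, $d=c$ and $\psi(t)=t$. Both ends of the segment are optimal, so $\Phi$ increases at a breakpoint by $t\theta|c(C)|$. The left side of (10) is thus at most $\mathbb E\Delta$. With (9), this proves the claim for $\Theta$.

Next let $d$ be the unit vector of an edge $e$, and let $\psi=1$. The left side of (10) is the expected total decrease of $x_e$, which is at most its expected initial value. For $C\ni e$ we have $\nu_{q+td}(C)\ge\exp(-t)\nu_q(C)$, since only the argument of one factor $f$ changes. Hence, for the optimum of any $P(q)$,
$$\mathbb E\sum_{C\ni e}\mu(C)\le\mathbb E\,x_e. \tag{11}$$

Let $c^*\ge0$ be the reduced costs of an optimal dual solution of $\min\{c\cdot x: Ax=b,\ x\ge0\}$. They depend only on $b$ and $c$. Since $|c(C)|\le\sum_{e\in C}c^*_e$, inequality (11) gives $\mathbb E\Lambda(t)\le t\,\mathbb E[c^*\cdot x(t)]$.

The function $V(t)=\min_x\{t\,c^*\cdot x+\Phi(x)\}$ is piecewise linear with derivative $c^*\cdot x(t)$. Some feasible flow has $c^*\cdot x=0$, so $V$ stays between the minimum and the maximum of $\Phi$. Therefore $\int_0^\infty c^*\cdot x(t)\,dt\le\Delta$, which proves the claim for $\Lambda$. △

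Real costs may have a quadratic number of scales. We show that few of them are met, because few edges are used. The proof is a dyadic chaining of Rademacher–Menshov type.

**LEMMA 12:** *For fixed times $t_0<t_1<\dots<t_m$ with $m<2^\ell$ and $\ell\ge1$,*
$$\mathbb E\,\big|H(t_0)\cup\dots\cup H(t_m)\big|=O(\ell^3nk\log n).$$

*Proof:* Put $r_e(t)=(g_e-z_e(t))^+$. The optimality conditions give, for every $a\ge0$,
$$\varphi_e(a)-\varphi_e(x_e(t))-z_e(t)(a-x_e(t))\ge r_e(t)\,a .$$
For $t<t'$ we have $z(t)\cdot(x(t')-x(t))=t\,c\cdot(x(t)-x(t'))\ge0$. Taking $a=x_e(t')$ and summing, we get
$$\sum_er_e(t)\,x_e(t')\le\Phi(x(t'))-\Phi(x(t)). \tag{12}$$

Call $(t_{i2^j},t_{(i+1)2^j})$, $0\le j<\ell$, a *dyadic pair*. Let $\delta=1/(4\ell+4)$ and
$$Z_e=\mathbf 1[x_e(t_0)>0]+\delta^{-2}\sum_{(t,t')\text{ dyadic}}r_e(t)\,x_e(t').$$
For each $j$ the right sides of (12) telescope. With Lemma 6, this gives
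$$\sum_e\mathbb EZ_e\le O(n)+\ell\delta^{-2}\,\mathbb E\Delta .$$
It remains to show that each edge $e$ belongs to the union with probability $O(\mathbb EZ_e)$.

For $\beta\ge0$, let the *$\beta$-instance* have $b+\beta\chi_e$ in place of $b$ and $g_e-\beta$ in place of $g_e$. Write $Z_e^\beta$ for its value of $Z_e$. By (1) and the form of $f$,
$$\mathbb EZ_e^\beta\le\exp(3\beta)\,\mathbb EZ_e. \tag{13}$$

Let $(x,z)$ and $(x',z')$ be optimal at the same time for the $\beta$-instance and the $(\beta+a)$-instance, where $a>0$. The flow equations give $(x'-x)\cdot(z'-z)=a(z'_e-z_e)$. By convexity, every edge other than $e$ contributes a nonnegative term on the left. Hence
$$(x'_e-x_e-a)(z'_e-z_e)\le0 .$$
This has two consequences.

(A) If $x_e>0$, then $x'_e\ge\min(a,U_e)$. Indeed, $x'_e<U_e$ implies $z'_e\le g_e-\beta-a<z_e$, and then $x'_e\ge x_e+a$.

(B) If $x'_e=0$, then $z_e\le z'_e\le g_e-\beta-a$. So $r_e\ge a$ in the $\beta$-instance.

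Let $\beta(t)\in[0,\infty]$ be the infimum of the $\beta$ for which $e$ has positive flow in some optimum at time $t$. Suppose $e\in H(t_i)$, so that $\beta(t_i)=0$. If $\beta(t_0)<1$, then (A) gives $Z^\beta_e\ge1$ for $1\le\beta\le2$.

Otherwise join $t_0$ to $t_i$ by a chain of at most $\ell$ dyadic pairs. The $\beta\in(0,1)$ at distance more than $\delta$ from all values $\beta(t)$ on the chain have measure at least $1/2$. For each of them, some pair $(t,t')$ of the chain has $\beta(t)>\beta+\delta$ and $\beta(t')<\beta-\delta$. By (B) and (A), the $\beta$-instance has $r_e(t)\ge\delta$ and $x_e(t')\ge\min(\delta,U_e)$.

In both cases
$$\int_0^2Z_e^\beta\,d\beta\ge\tfrac12\min(1,U_e).$$
An optimum with $x_e=0$ remains optimal when $U_e$ is changed. So membership of $e$ in the union is independent of $U_e$. Taking expectations and using (13) completes the proof. △

Set $s_0=n^{-4}$. Call a time $t$ *active* if $H(t)$ contains a cycle with $s_0<t|c(C)|\le\Gamma_0$, and put
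$$S=\int_0^\infty\Pr(t\text{ is active})\,dt/t .$$

**LEMMA 13:** *For all real costs, $S=O(nk\log^6n)$. For integer costs of absolute value at most $M$, where $M\ge1$, we have $S=O(\log(nM))$.*

*Proof:* Fix $\omega\in[1,2)$ and consider the times $\omega2^i$, with $i$ an integer. The cycles of one scale can make only $O(\log n)$ of these times active. By Lemma 2, the active times lie in a deterministic set of size $O(n^2\log^2n)$.

Let $H^*$ be the union of the $H(t)$ over this set. Lemma 12 gives $\mathbb E|H^*|=O(nk\log^4n)$. By Lemma 2 applied to $H^*$, only $O(|H^*|\log^2n)$ of the times are active. Integration with respect to $d\omega/\omega$ proves the first claim.

For integer costs every nonzero $|c(C)|$ lies in $[1,2nM]$. The active times therefore lie in $[s_0/(2nM),\Gamma_0]$. △

Let $\mathcal A(t)$ be the event that $t$ is active and the state of $P(tc)$ is good.

**LEMMA 14:** $\;I(c)\le O(1)+16\int_0^\infty\mathbb E\big[R(t)\mathbf 1_{\mathcal A(t)}\big]\,dt/t$.

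*Proof:* Let $\psi_s(t)$ be the largest value $t|c(C)|$ not exceeding $s$, over all cycles of the complete bipartite graph, or zero if there is none. A scale $[2^i,2^{i+1})$ contributes at most $2^{i+1}t$, and only for $t\le s2^{-i}$. By Lemma 2,
$$\int_0^\infty\psi_s(t)\,dt/t=O(s\,n^2\log n). \tag{14}$$

Put $\Gamma=2n(1+\max_e|g_e|)$. As in Lemma 6, every cycle of $H(t)$ has $t|c(C)|\le\Gamma$. Thus (5) gives $R(t)\le2n^2\psi_\Gamma(t)$. We split the complement of $\mathcal A(t)$ in Lemma 10 into three cases.

If $\Gamma>\Gamma_0$, we use (14) with $s=\Gamma$ and the estimate $\mathbb E[\Gamma\,\mathbf 1_{\Gamma>\Gamma_0}]=O(n^{-17}\log n)$.

If $\Gamma\le\Gamma_0$ and the state is not good, Lemma 6 bounds the contribution to $\mathbb ER(t)$ by $O(n^{-16})\psi_{\Gamma_0}(t)$.

If the state is good and $t$ is not active, then $R(t)\le28n\,\psi_{s_0}(t)$.

By (14), each case contributes $O(1)$ to the integral. △

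**THEOREM 15:** *With $k=n^{1/5}$, the algorithm solves every $n\times n$ assignment problem with real costs in $O(n^{9/5}\log^5n)$ expected iterations.*

*Proof:* On $\mathcal A(t)$ we have $NW=O(n^2D/k)$. Lemma 9(i), with $s_1=\Gamma_0$, gives
$$R(t)=O\big(n^{-3}+(n^2D/k)^{1/3}(\Lambda(t)\Theta(t))^{1/3}\log n\big).$$
By Hölder's inequality and Lemma 11,
$$\int_0^\infty\mathbb E\big[(\Lambda(t)\Theta(t))^{1/3}\mathbf 1_{\mathcal A(t)}\big]\,dt/t\le(\mathbb E\Delta)^{2/3}S^{1/3}.$$
Lemmas 13 and 14 then give
$$I(c)=O\big((n^2D/k)^{1/3}(nk\log n)^{2/3}(nk\log^6n)^{1/3}\log n\big)=O\big(n^{5/3}k^{2/3}\log^{13/3}n\big).$$
The same bound holds for $I(c^0)$. By Lemma 7, stage 3 adds $O(n^2k^{-1}\log^2n)$ expected iterations. For $k=n^{1/5}$, both $n^{5/3}k^{2/3}$ and $n^2/k$ equal $n^{9/5}$. Optimality is Theorem 3. △

**THEOREM 16:** *With $k=n^{3/5}$, the algorithm solves every $n\times n$ assignment problem with integer costs of absolute value at most $M$, where $M\ge1$, in $O\big(n^{7/5}\log n\,(\log n+\sqrt{\log M})\big)$ expected iterations.*

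*Proof:* Use Lemma 9(ii) in Lemma 14. By the Cauchy–Schwarz inequality and Lemmas 11 and 13,
$$I(c)=O\big(1+(nD/k)^{1/4}\,n^{1/2}\,(\mathbb E\Delta)^{1/2}S^{1/2}\big)=O\big(n^{5/4}k^{1/4}\log n\,\sqrt{\log(nM)}\big).$$
The same applies to $c^0$, with $n^2$ in place of $M$. Stage 3 adds $O(n^2k^{-1}\log^2n)$ expected iterations. For $k=n^{3/5}$, both $n^{5/4}k^{1/4}$ and $n^2/k$ equal $n^{7/5}$. △

## 7. CONCLUDING REMARKS

1. An iteration takes $O(n^2)$ arithmetic operations, as in [17]. Theorem 15 therefore gives $O(n^{19/5}\log^5n)$ expected time. This is below the $O(n^4)$ bound of [17] but above the $O(n^3)$ bound of [2, 3, 4]. We have not tried to speed up the ratio test.

2. The bound of Theorem 15 does not depend on the costs. It therefore covers sparse problems, once the missing edges are given a sufficiently large cost.

3. The method of [17] is deterministic, and its objective value is monotone. Ours is randomized, and we claim no monotonicity for the objective of (AP) along its trees. We do not know whether the algorithm can be derandomized, or whether the exponents $9/5$ and $7/5$ are sharp for it.

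## REFERENCES

1. M. AKGÜL, *A Sequential Dual Simplex Algorithm for the Linear Assignment Problem*, Operations Research Letters, Vol. 7, 1988, pp. 155-158.
2. M. AKGÜL, *A Genuinely Polynomial Primal Simplex Algorithm for the Assignment Problem*, Discrete Applied Mathematics, Vol. 45, 1993, pp. 93-115.
3. M. AKGÜL and O. EKIN, *A Dual Feasible Forest Algorithm for the Linear Assignment Problem*, RAIRO Recherche opérationnelle, Vol. 25, 1991, pp. 403-411.
4. M. L. BALINSKI, *Signature Methods for the Assignment Problem*, Operations Research, Vol. 33, 1985, pp. 527-536.
5. M. L. BALINSKI, *A Competitive (Dual) Simplex Method for the Assignment Problem*, Mathematical Programming, Vol. 34, 1986, pp. 125-141.
6. K. H. BORGWARDT, *The Simplex Method: A Probabilistic Analysis*, Springer, Berlin, 1987.
7. L. CHEN, R. KYNG, Y. P. LIU, R. PENG, M. PROBST GUTENBERG and S. SACHDEVA, *Maximum Flow and Minimum-Cost Flow in Almost-Linear Time*, Proc. 63rd IEEE FOCS, 2022, pp. 612-623.
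8. D. DADUSH and N. HÄHNLE, *On the Shadow Simplex Method for Curved Polyhedra*, Discrete and Computational Geometry, Vol. 56, 2016, pp. 882-909.
9. S. GASS and T. SAATY, *The Computational Algorithm for the Parametric Objective Function*, Naval Research Logistics Quarterly, Vol. 2, 1955, pp. 39-45.
10. D. GOLDFARB, *Efficient Dual Simplex Algorithms for the Assignment Problem*, Mathematical Programming, Vol. 33, 1985, pp. 187-203.
11. B. HAEUPLER, Y. JIANG and T. SARANURAK, *Combinatorial Minimum Cost Flow in Almost-Linear Time on Dense Graphs*, arXiv:2610.32556, 2026.
12. M. S. HUNG, *A Polynomial Simplex Method for the Assignment Problem*, Operations Research, Vol. 31, 1983, pp. 595-600.
13. J. A. KELNER and D. A. SPIELMAN, *A Randomized Polynomial-Time Simplex Algorithm for Linear Programming*, Proc. 38th ACM STOC, 2006, pp. 51-60.
14. H. W. KUHN, *The Hungarian Method for the Assignment Problem*, Naval Research Logistics Quarterly, Vol. 2, 1955, pp. 83-97.
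15. G. F. LAWLER, *Loop-Erased Self-Avoiding Random Walk in Two and Three Dimensions*, Journal of Statistical Physics, Vol. 50, 1988, pp. 91-108.
16. G. F. LAWLER and V. LIMIC, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010.
17. K. PAPARRIZOS, *A Non-Dual Signature Method for the Assignment Problem and a Generalization of the Dual Simplex Method for the Transportation Problem*, RAIRO Recherche opérationnelle, Vol. 22, 1988, pp. 269-289.
18. K. PAPARRIZOS, *An Infeasible (Exterior Point) Simplex Algorithm for Assignment Problems*, Mathematical Programming, Vol. 51, 1991, pp. 45-54.
19. T. RADZIK, *Newton's Method for Fractional Combinatorial Optimization*, Proc. 33rd IEEE FOCS, 1992, pp. 659-669.
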